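# Exercise Dates and Value-at-Risk: A Sharp 2/e Law for Bermudan Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra exercise dates can only raise the price of an option. We ask what they do to its Value-at-Risk (VaR), averaged over holder and writer, in one-factor normal and lognormal models. With deterministic discounting, dates placed before the existing ones raise VaR. A block of dates placed later raises the delta on one side of a single threshold and lowers it on the other. For an at-the-money Bermudan swaption in the normal model with a flat curve, every further date lowers VaR, but the ratio to the European VaR stays above $2/e$. This constant is sharp. The swaption results follow from a put–call parity inequality, which also gives $2/e\le (C-P)/(F-K)\le 1$ for American futures options in Black's model.

## 1 Introduction

A risk manager who holds an option exercisable on a schedule $\mathcal D$ needs quantiles of its future value
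$$
\sup_{\tau\in\mathcal D}\mathbf E^{\mathbb Q}\{f(\tau,X_\tau)\mid\mathscr F_t\},\tag{1}
$$
where $f$ is the deflated payoff and $\tau$ is a stopping time. The value (1) grows with $\mathcal D$. VaR is a difference of two such values, so it inherits no obvious order.

The issue arises in Chen, Sit and Wong (2019), who estimate VaR by LASSO least-squares Monte Carlo (LLSM). They expect the VaR of a vanilla option to rise with the number of exercise dates. For an at-the-money swaption, two of their three estimators show it falling. Lacking a Bermudan benchmark, they infer that the Bermudan VaR should lie below the European one, and they favour LLSM because it alone passes this test. This raises a question about (1) itself. **When do extra exercise dates lower VaR, and by how much can they lower it?**

Monotonicity and convexity of option prices are well understood; see Bergman, Grundy and Wiener (1996) and Ekström (2004). The early exercise representation of Carr, Jarrow and Myneni (1992) implies that an American put is steeper than a European put. Dupuis and Wang (2005) quantify the effect of the date spacing on the price, and Ano (2026) compares different numbers of exercise rights. On the dependence of risk on the schedule we know only numerical evidence, in Chen, Sit and Wong (2019) and, for credit exposures, in Glau, Pachon and Pötz (2019).

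### 1.1 Summary of Contributions

1. **Direction of the effect.** The position of the new dates determines their effect on the delta (Theorem 1). We prove the decreasing trend for at-the-money swaptions under an explicit sign condition (Theorem 3) and extend it to sloping curves (Theorem 4).
2. **Size of the effect.** For regular schedules and log-concave annuities, the at-the-money VaR in the normal model falls by less than $1-2/e\approx26.4\%$, however many dates are added. The bound extends to lognormal calls. The constant is sharp, and neither hypothesis can be omitted (Theorems 3 and 5).
3. **A parity inequality.** Under the same hypotheses, a Bermudan call minus the matching put lies between $2/e$ and $1$ times the forward contract, at every spot price (Theorem 2).

All results concern one-factor models. They do not cover the multi-factor LIBOR model simulated by Chen, Sit and Wong.

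### 1.2 Organization of the Paper

Section 2 states the results, Section 3 applies them to three products, and Section 4 concludes. Appendix A contains the proofs and Appendix B the swaption models.

## 2 Methodology

### 2.1 Preliminaries and Notation

Let $W$ be a standard Brownian motion under the pricing measure $\mathbb Q$. Fix $\theta\in\mathbb R$ and put
$$
Y_s=y_0+W_s-\theta s,\qquad x(y)=\frac{e^{2\theta y}-1}{2\theta},\tag{2}
$$
with $x(y)=y$ if $\theta=0$. Then $x(Y_s)$ is a martingale. The case $\theta=0$ is the normal model, $\theta>0$ describes a lognormal call or payer, and $\theta<0$ a lognormal put or receiver. Large $y$ always means in the money.

Let $0<T_1<\dots<T_n$ with $n\ge2$. Exercise at $T_j$ yields the deflated amount $g_j(Y_{T_j})$, where
$$
g_j(y)=a_j\{x(y)-k_j\},\qquad a_1\ge\dots\ge a_n>0,\qquad k_j\in x(\mathbb R).
$$
The holder may also let the option lapse. For a swaption, $a_j$ is the annuity of the remaining swap. For $\mathcal D\subseteq\{1,\dots,n\}$ and $0\le t<T_1$, let $V_{\mathcal D}(t,y)$ be the value (1) given $Y_t=y$. We write $V_l$ for the schedule $\{1,\dots,l\}$, so $V_1$ is European. The gaps are $h_1=T_1-t$ and $h_j=T_j-T_{j-1}$.

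The cash value, discounted with today's curve, is
$$
U_{\mathcal D}(t,y)=V_{\mathcal D}(t,y)/\zeta_t(y),\qquad \zeta_t(y)=p_t+(1-p_t)e^{2\theta y},\tag{3}
$$
where $p_t\in(0,1]$ is smooth and deterministic. Deterministic discounting corresponds to $p_t\equiv1$. The general form accommodates the stochastic interest rates of Appendix B.

The function $U_{\mathcal D}$ is nondecreasing in $y$. This is clear for $\theta\le0$. For $\theta>0$, multiply the numerator and denominator by $e^{-2\theta y}$ and use $1+2\theta k_j>0$.

Under the physical measure, let $Y_t$ be normal with mean $m=y_0+\mu t$ and variance $t$. For $0<\alpha<1/2$ put $z=\Phi^{-1}(1-\alpha)$ and $\delta=z\sqrt t$. The $100(1-\alpha)\%$ VaRs of the holder and the writer at horizon $t>0$ are
$$
\mathrm{VaR}^+=U(0,y_0)-U(t,m-\delta),\qquad \mathrm{VaR}^-=U(t,m+\delta)-U(0,y_0).
$$
Our fixed-horizon comparisons concern their average,
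$$
\overline{\mathrm{VaR}}=\tfrac12\{U(t,m+\delta)-U(t,m-\delta)\}.\tag{4}
$$
Since $U$ is smooth before $T_1$, each one-sided VaR agrees to first order with the delta-normal VaR:
$$
\mathrm{VaR}^\pm=z\sqrt t\,\partial_yU(0,y_0)+O(t)\qquad(t\downarrow0).\tag{5}
$$

Three conditions will be used.

- **(A1)** $k_j=0$ for all $j$, and $a_1>\dots>a_n$.
- **(A2)** $h_1\ge h_2\ge\dots\ge h_n$.
- **(A3)** The decay rate $\log(a_j/a_{j+1})/h_{j+1}$ is nondecreasing in $j$.

For swaptions, (A1) describes a flat curve. Condition (A2) holds for equally spaced dates with a remaining lock-out of at least one period. Condition (A3) says that the annuity is log-concave in time, as linear and exponentially discounted annuities are.

### 2.2 Comparison Results for Valuation

We first describe the premium paid for a block of new dates.

**Theorem 1.** *Let $\mathcal D\ne\emptyset$ be obtained from $\{1,\dots,n\}$ by deleting a block of consecutive indices, and let $D=V_n(t,\cdot)-V_{\mathcal D}(t,\cdot)$.*

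*(i) If $1\notin\mathcal D$, then $D$ is nondecreasing.*

*(ii) Suppose that $1\in\mathcal D$, that $D\not\equiv0$, and that exercise at $T_1$ is optimal for the full schedule in some state. Then there is a finite $y^*$ such that $D'>0$ on $(-\infty,y^*)$ and $D'<0$ on $(y^*,\infty)$.*

*Proof.* See Appendix A.1.

**Remark 1.** When $p_t\equiv1$, the new dates change $\overline{\mathrm{VaR}}$ by $\frac12\int_{m-\delta}^{m+\delta}D'$. Thus earlier dates never reduce it, whereas later dates reduce it once the option is far enough in the money. Part (i) is the Bermudan form of the known American–European comparison.

To locate and measure the reduction, assume (A1). Let $V_l^*$ be the value of the opposite option, which pays $-g_j$, and define the *parity ratio*
$$
\rho_l(y)=\frac{V_l(t,y)-V_l^*(t,y)}{a_1x(y)},\tag{6}
$$
extended continuously to $y=0$. European put–call parity says that $\rho_1\equiv1$.

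**Theorem 2.** *Assume (A1). For every $\theta$ and every $y$:*

*(i) $1=\rho_1(y)>\rho_2(y)>\dots>\rho_n(y)$.*

*(ii) If (A2) and (A3) hold, then $\rho_n(y)>2/e$.*

*Proof.* See Appendix A.2.

**Remark 2.** The proof shows that $\rho_l$ is itself the value of an optimal stopping problem, for a three-dimensional Bessel process. Extra dates *lower* the reward in that problem. For (ii) we build a subsolution from the perpetual American option (McKean, 1965). The main step, Lemma 4, shows that one period of diffusion makes up for the restriction to discrete dates, whatever their spacing.

### 2.3 Comparison Results for VaR

Define the *tilt* $\gamma=\theta(2p_t-1)$. It vanishes in the normal model.

**Theorem 3.** *Assume (A1) and $m=0$. For every $t\in(0,T_1)$ and $\alpha\in(0,1/2)$:*

*(i) If $\gamma\le0$, then $\overline{\mathrm{VaR}}_1>\overline{\mathrm{VaR}}_2>\dots>\overline{\mathrm{VaR}}_n$.*

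*(ii) If $\gamma\ge0$ and (A2) and (A3) hold, then $\overline{\mathrm{VaR}}_n>(2/e)\,\overline{\mathrm{VaR}}_1$.*

*If instead $y_0=0$, $\mu$ is arbitrary and the other hypotheses hold at $t=0$, the same inequalities hold for $\mathrm{VaR}^+$ and for $\mathrm{VaR}^-$ at all sufficiently short horizons.*

*Proof.* See Appendix A.3.

**Remark 3.** Integrating over the confidence level gives (i) and (ii) for the averaged expected shortfall. The short-horizon restriction on the holder's VaR cannot simply be dropped from (i). At fixed $t$, $\mathrm{VaR}^+$ tends to the option price as $\alpha\downarrow0$, and the price increases with $l$.

The next result moves away from the money.

**Theorem 4.** *Let $p_t\equiv1$.*

*(i) Let $\theta=0$, with arbitrary strikes. If $m\ge k_l$ and*
$$
2a_{l+1}\,\Phi\!\left((k_l-k_{l+1})^+/\sqrt{h_{l+1}}\right)\le a_l,
$$
*then $\overline{\mathrm{VaR}}_{l+1}\le\overline{\mathrm{VaR}}_l$.*

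*(ii) Let $\theta\ge0$ and assume (A1)–(A3). Then for every $m$,*
$$
\overline{\mathrm{VaR}}_n\ge\frac{a_2}{e\,a_1}\,\overline{\mathrm{VaR}}_1.
$$

*Proof.* See Appendix A.4.

The constants $2/e$ and $1/e$ cannot be increased, even for ordinary swap annuities.

**Theorem 5.** *Let $\theta=0$, and fix $t$, $T_1$, $\alpha$ and $0<h\le h_1$.*

*(i) The choice $T_j=T_1+(j-1)h$, $a_j=q^{j-1}-q^n$ with $0<q<1$ and $k_j=0$ satisfies (A1)–(A3). As $q\uparrow1$ and $q^n\to0$,*
$$
\frac{\overline{\mathrm{VaR}}_n}{\overline{\mathrm{VaR}}_1}\longrightarrow\frac{2\delta}{e\int_{m-\delta}^{m+\delta}\Phi(y/\sqrt{h_1})\,dy}.
$$
*The limit equals $2/e$ at $m=0$ and tends to $1/e$ as $m\to\infty$.*

*(ii) If either (A2) or (A3) is omitted, the infimum of the ratio at $m=0$ is zero.*

*Proof.* See Appendix A.5.

## 3 Case Studies

### 3.1 Equity Put

Consider a Black–Scholes put with strike $K$, volatility $\sigma$, rate $r>0$ and no dividends. Writing $e^{-rs}S_s=Ke^{-\sigma Y_s}$ gives
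$$
\theta=-\sigma/2,\qquad a_j=K\sigma,\qquad k_j=(1-e^{-rT_j})/\sigma,\qquad p_t\equiv1.
$$
By Theorem 1(i), every Bermudan put has at least the $\overline{\mathrm{VaR}}$ of the European put with the same maturity.

Now insert a date between two existing ones. At every date, exercise is strictly optimal for small $S$ and continuation is strictly optimal for large $S$. By Lemma 1 the premium is then positive, and Theorem 1(ii) applies. Below a critical stock price, the extra date strictly *lowers* the delta-normal VaR. So VaR is not monotone in the schedule even for a vanilla put.

### 3.2 American Futures Option

In Black's model take $F_s=Ke^{\sigma Y_s}$, $\theta=\sigma/2$, $T_j=jT/n$ and $a_j=K\sigma e^{-rT_j}$ with $r>0$. Conditions (A1)–(A3) hold at $t=0$. Postponing exercise to the next date retains at least the fraction $e^{-rT/n}$ of the value. The Bermudan prices therefore converge to the American call and put prices $C$ and $P$, and Theorem 2 gives
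$$
\frac2e\le\frac{C-P}{F-K}\le1\qquad(F\ne K)\tag{7}
$$
for every maturity, volatility and positive rate.

The textbook model-free bounds in the tradition of Merton (1973) are $Fe^{-rT}-K\le C-P\le F-Ke^{-rT}$. They leave an interval of width $(F+K)(1-e^{-rT})$. The interval in (7) shrinks to a point at the money.

### 3.3 Bermudan Swaption

The 20 NC 2 contract of Chen, Sit and Wong has $T_j=j+1$ years for $j=1,\dots,18$, and a ten-day horizon. On a flat curve it satisfies (A1)–(A3) in both models of Appendix B.

In the normal model, the at-the-money $\overline{\mathrm{VaR}}$ falls with every added date and stays above $73.5\%$ of its European value. In the rational lognormal model, $p_t$ is the forward discount factor to the end of the swap. A payer has $\gamma\le0$ exactly when $p_t\le1/2$, so the decreasing trend holds at all rates of $3.6\%$ or more.

Table 5 of Chen, Sit and Wong reports the following estimates. SLSM and GLSM are their two unpenalized estimators.

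| Estimator | 1 date | 18 dates | Ratio |
|---|---|---|---|
| SLSM | 8.797 | 7.757 | 0.88 |
| GLSM | 19.784 | 22.596 | 1.14 |
| LLSM | 6.875 | 4.815 | 0.70 |

Only the first ratio lies in $(2/e,1)$. This does not refute the LLSM figure, because their model has several factors and time-dependent volatilities, and their VaR is one-sided. It does show that an estimate can lie below the European VaR by more than the basic model permits. A check of this kind needs a lower bound as well as an upper one.

## 4 Conclusion

In one-factor models, the effect of exercise dates on risk depends on where they are placed. Earlier dates increase the delta. Later dates give the holder a reason to wait, and this reduces the delta beyond a single threshold. For at-the-money swaptions in the normal model, each date lowers the averaged VaR, and $2/e$ is the exact limit of their combined effect.

Two questions remain. Theorem 1 treats one block at a time, so it does not decide the net effect of interleaving two schedules. We also do not know which multi-factor models admit a bound like that of Theorem 3(ii).

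## Appendix A: Proofs of the Comparison Results

Let $\varphi_h$ be the $N(0,h)$ density, $\varphi=\varphi_1$, and $Z$ a standard normal variable. The operator $Q_hf(y)=\mathbf Ef(y+W_h-\theta h)$ preserves monotonicity and fixes $x$.

For a schedule $\mathcal D$, define the continuation values $C_j$ and option values $G_j$ by
$$
C_n=0,\qquad C_j=Q_{h_{j+1}}G_{j+1},\qquad G_j=\begin{cases}\max(g_j,C_j),&j\in\mathcal D,\\ C_j,&j\notin\mathcal D.\end{cases}
$$
Then $V_{\mathcal D}(t,\cdot)=Q_{h_1}G_1$.

### A.1 Proof of Theorem 1

We need two lemmas. Mark the quantities of the full schedule with a tilde, and put $D_j=\tilde G_j-G_j$ and $E_j=\tilde C_j-C_j$. Then $E_n=0$ and $E_j=Q_{h_{j+1}}D_{j+1}\ge0$.

**Lemma 1.** *For every schedule, $C_j$, $G_j$, $a_jx-C_j$ and $a_jx-G_j$ are nondecreasing. Moreover,*
$$
D_j=\begin{cases}\max\{E_j,\ g_j-C_j\},&j\notin\mathcal D,\\ \min\{E_j,\ (\tilde C_j-g_j)^+\},&j\in\mathcal D.\end{cases}\tag{8}
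$$

*Proof.* Monotonicity of $C_j$ and $G_j$ is immediate. The other two claims follow by backward induction from
$$
a_jx-C_j=(a_j-a_{j+1})x+Q_{h_{j+1}}(a_{j+1}x-G_{j+1})
$$
and $a_jx-\max(g_j,C_j)=\min(a_jk_j,\,a_jx-C_j)$. The first line of (8) is the definition of $D_j$. For the second, check the cases $g_j\le C_j$, $C_j<g_j<\tilde C_j$ and $g_j\ge\tilde C_j$. ∎

In particular, each $D_j$ is locally Lipschitz with $|D_j'|\le a_1x'$. Call a continuous function *unimodal* if it is nondecreasing up to some $c\in[-\infty,\infty]$ and nonincreasing afterwards. Equivalently, its superlevel sets are intervals, so a minimum of unimodal functions is unimodal. The next lemma is classical (Ibragimov, 1956; Karlin, 1968).

**Lemma 2.** *Let $f$ be unimodal and locally Lipschitz, with $f'$ of at most exponential growth. Then $Q_hf$ is unimodal. If $f$ is nonconstant with a finite mode, then $(Q_hf)'$ is a positive function times a strictly decreasing one.*

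*Proof.* The monotone case is clear. For a finite mode $c$, put $w=y-\theta h$. Then
$$
\frac{(Q_hf)'(y)}{\varphi_h(c-w)}=\int f'(u)\exp\left\{\frac{c^2-u^2}{2h}+\frac{(u-c)w}{h}\right\}du.
$$
Since $f'(u)(u-c)\le0$ almost everywhere, the right side strictly decreases in $w$ unless $f$ is constant. ∎

*Proof of Theorem 1.* After the block, $D_j=0$. Going backward through the block, the first line of (8) shows that $D_j$ is nondecreasing. This proves (i).

Before the block, $(\tilde C_j-g_j)^+$ is nonincreasing. By Lemma 2 and the second line of (8), every $D_j$ is unimodal.

Under the hypotheses of (ii), $(\tilde C_1-g_1)^+$ vanishes for large $y$, and so does $D_1$. Also $D_1(y)\to0$ as $y\to-\infty$, because $\tilde G_1$ is bounded by a sum of European prices that tend to zero. Hence $D_1$ is bounded and nonconstant, with a finite mode. Thus $D=Q_{h_1}D_1$ is positive and vanishes at $\pm\infty$, so $D'$ takes both signs. Lemma 2 completes the proof. ∎

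### A.2 Proof of Theorem 2

We have $-x(y)=e^{2\theta y}x(-y)$. Under the change of measure given by the martingale $e^{2\theta Y}$, the process $-Y$ has drift $-\theta$. This yields the put–call symmetry $V_l^*(t,y)=e^{2\theta y}V_l(t,-y)$ of McDonald and Schroder (1998). Consequently
$$
a_1\rho_l=\mathcal RV_l(t,\cdot),\qquad\text{where}\quad\mathcal Rf(y)=\frac{f(y)}{x(y)}+\frac{f(-y)}{x(-y)}.\tag{9}
$$
This function is even, so we consider only $y\ge0$.

Put $s_\theta(y)=\sinh(\theta y)/\theta$, with $s_0(y)=y$, and $\kappa_h(y,u)=\varphi_h(y-u)-\varphi_h(y+u)$. Define
$$
H^\theta_h(y,du)=e^{-\theta^2h/2}\,\frac{s_\theta(u)}{s_\theta(y)}\,\kappa_h(y,u)\,du,\qquad u>0.
$$
This is the transition kernel of the three-dimensional Bessel process with drift (Rogers and Pitman, 1981). It has total mass one because $s_\theta$ is odd and $\varphi_h*s_\theta=e^{\theta^2h/2}s_\theta$. Its density in $u$ is proportional to
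$$
e^{-u^2/(2h)}\sinh(uy/h)\,s_\theta(u),\tag{10}
$$
and it extends continuously to $y=0$ on replacing $\sinh(uy/h)$ by $u$.

Since $w\coth w$ increases for $w>0$, the densities (10) have monotone likelihood ratio in $y$. Also $s_\theta(u)/u$ is nondecreasing. Hence, for bounded nondecreasing $f$,
$$
H^0_hf\text{ is nondecreasing},\qquad H^\theta_hf\ge H^0_hf.\tag{11}
$$

We now give three lemmas. For the schedule $\{1,\dots,l\}$, put $c_j=C_j/a_j$, $r_j=\mathcal RG_j/a_j$ and $q_j=a_{j+1}/a_j$.

**Lemma 3.** *We have $r_l=1$ and $\rho_l=H^\theta_{h_1}r_1$. For $j<l$ and $y>0$,*
$$
r_j(y)=\max\left\{1-\frac{c_j(-y)}{|x(-y)|},\ \ q_jH^\theta_{h_{j+1}}r_{j+1}(y)\right\}.\tag{12}
$$

*Proof.* Write $\hat f(y)=e^{-\theta y}f(y)$. Then
$$
\mathcal Rf(y)=\frac{\hat f(y)-\hat f(-y)}{s_\theta(y)},\qquad \widehat{Q_hf}=e^{-\theta^2h/2}\,\varphi_h*\hat f.
$$
On odd functions, convolution with $\varphi_h$ acts through the kernel $\kappa_h$. Therefore $\mathcal RQ_h=H^\theta_h\mathcal R$.

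For $y>0$ we have $G_j(y)=a_j\max\{x(y),c_j(y)\}$. We also have $G_j(-y)=a_jc_j(-y)$, because $x(-y)<0\le c_j(-y)$. Substitution in the definition of $\mathcal R$ gives (12). Finally, $G_l=a_lx^+$ and $\mathcal Rx^+=1$. ∎

For $u>0$ define
$$
\psi(u)=1-\frac{e^{-u-1}}u,\qquad \eta(u)=\frac{2\sinh u}{e\,u},\qquad \omega(u)=\eta(\min(u,1)),
$$
and set $\eta(0)=\omega(0)=2/e$. All three functions are nondecreasing and equal $1-e^{-2}$ at $u=1$. We have $\omega\le\eta$, and $\psi\le\eta$ because $u\le e^{u-1}$.

**Lemma 4.** *For every $s>0$,*
$$
H^0_{s^2}\max\{\psi,\ e^{-s^2/2}\omega\}>\omega\qquad\text{on }[0,\infty).
$$

*Proof.* Write $H=H^0_{s^2}$, $q=e^{-s^2/2}$ and $f=\max(\psi,q\omega)$. We first show that it suffices to prove
$$
Hf(1)>1-e^{-2}.\tag{13}
$$

Assume (13). For $y\ge1$ the claim follows from (11), since $f$ is bounded and nondecreasing.

For $y\le1$, consider $\chi=f-q\eta$, which is nonnegative on $(0,1]$. On $[1,\infty)$ we have $f=\psi$, so
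$$
u\chi(u)=u-qe^{u-1}-(1-q)e^{-u-1}.
$$
This expression is concave, is positive at $u=1$, and tends to $-\infty$. Thus $\chi$ changes sign once, from nonnegative to negative, at some $u^*$.

By (10), the likelihood ratio $L(u)=H(y,du)/H(1,du)$ is positive and nonincreasing. Hence $\chi(u)\{L(u)-L(u^*)\}\ge0$ for all $u$. Also $qH\eta=\eta$, since $\varphi_{s^2}*\sinh=e^{s^2/2}\sinh$. It follows that
$$
Hf(y)-\eta(y)=H\chi(y)\ge L(u^*)\,H\chi(1)>0.
$$

It remains to prove (13).

*Case $s\ge1$.* Since $\sup|\varphi_{s^2}'|=\varphi(1)/s^2$, we have $\kappa_{s^2}(1,u)\le2\varphi(1)\min(1,u)$. Using $f\ge\psi$,
$$
1-Hf(1)\le\int_0^\infty\kappa_{s^2}(1,u)\,e^{-u-1}\,du\le2\varphi(1)e^{-1}(1-e^{-1})<0.113<e^{-2}.
$$

*Case $s\le1$.* Let $F$ be the odd extension of $uf(u)$, so that $Hf(1)=\mathbf EF(1+sZ)$. We claim that for all real $u$,
$$
F(u)\ge u-e^{-u-1}+(qe^{u-1}-u)\mathbf 1_{\{u\le1-s\}}.
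$$
For $u>1-s$ this follows from $f\ge\psi$. For $u\le1-s$ the right side equals $qe^{u-1}-e^{-u-1}$. If $0\le u\le1-s$, then $f\ge q\eta$ gives $F(u)\ge q(e^{u-1}-e^{-u-1})$. If $u<0$, then $f\le\eta$ gives $F(u)\ge e^{u-1}-e^{-u-1}$. Both bounds imply the claim.

Taking expectations at $u=1+sZ$ gives
$$
Hf(1)\ge1-e^{-2}e^{s^2/2}+J(s),\qquad J(s)=\Phi(-1-s)-\Phi(-1)+s\varphi(1).
$$
Here $J(0)=J'(0)=0$, and $J''(s)=(1+s)\varphi(1+s)$ is decreasing. So $J(s)/s^2$ is decreasing, and
$$
J(s)\ge J(1)s^2>0.106\,s^2.
$$
By convexity in $s^2$,
$$
e^{-2}(e^{s^2/2}-1)\le e^{-2}(e^{1/2}-1)s^2<0.088\,s^2.
$$
These two estimates prove (13). ∎

The last lemma shows that the normal model is the worst case. Superscripts indicate the value of $\theta$.

**Lemma 5.** *For the same dates and weights, $\rho_n^\theta\ge\rho_n^0$.*

*Proof.* Differentiating $\exp\{u(y+W_s)-u^2s/2\}$ in $u$ and integrating back gives
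$$
x(y+W_s-\theta s)=\frac1{2\theta}\int_0^{2\theta}e^{uy}\,(y+W_s-us)\,e^{uW_s-u^2s/2}\,du.
$$
Insert this in the expected payoff of any exercise rule that starts from $y$ at $T_j$ and uses only later dates. By Girsanov's theorem, the integrand for a fixed $u$ contributes $e^{uy}$ times the expected payoff of an exercise rule in the normal model. Therefore
$$
c_j^\theta(y)\le c_j^0(y)\,\frac1{2\theta}\int_0^{2\theta}e^{uy}\,du=c_j^0(y)\,\frac{x(y)}y\qquad(y\ne0).
$$
So the first entry in (12) is smallest at $\theta=0$. There it equals $1-c_j^0(-y)/y$, which is nondecreasing in $y$.

Backward induction with (11) now shows that $r_j^0$ is nondecreasing and that $r_j^\theta\ge r_j^0$. One more application of (11) proves the lemma. ∎

*Proof of Theorem 2.* (i) Use tildes for the schedule with $l+1$ dates. We have $\tilde c_l>0=c_l$. On the negative half-line, option values equal continuation values. Backward induction therefore gives $\tilde c_j>c_j$ everywhere for all $j\le l$.

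Since $q_l<1$, (12) gives $\tilde r_l<1=r_l$. If $\tilde r_{j+1}<r_{j+1}$, then both entries in (12) are strictly smaller for the longer schedule, so $\tilde r_j<r_j$. Hence $\rho_{l+1}<\rho_l$.

(ii) By Lemma 5 we may take $\theta=0$. For $j<n$, define $\lambda_j>0$ by $q_j=e^{-\lambda_j^2h_{j+1}/2}$. By (A3), the $\lambda_j$ are nondecreasing, so
$$
a_i/a_j\le e^{-\lambda_j^2(T_i-T_j)/2}\qquad(i\ge j).
$$
For every $\lambda>0$ we have $y^+\le e^{\lambda y-1}/\lambda$. Optional stopping of the exponential martingale then gives $c_j(y)\le e^{\lambda_jy-1}/\lambda_j$. Thus the first entry in (12) is at least $\psi(\lambda_jy)$.

We prove by backward induction that, for $j<n$,
$$
H^0_{h_j}r_j(y)>\omega(\lambda_jy)\qquad(y\ge0).\tag{14}
$$
First note that $H^0_{h_{j+1}}r_{j+1}(y)\ge\omega(\lambda_jy)$. For $j=n-1$ the left side equals one. For smaller $j$, use the induction hypothesis and $\lambda_{j+1}\ge\lambda_j$.

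Put $s^2=\lambda_j^2h_j$. By (A2), $q_j\ge e^{-s^2/2}$, so (12) yields
$$
r_j(y)\ge\max\{\psi,\ e^{-s^2/2}\omega\}(\lambda_jy).
$$
Brownian scaling gives $H^0_h[f(\lambda\,\cdot)](y)=(H^0_{\lambda^2h}f)(\lambda y)$, so Lemma 4 proves (14). Taking $j=1$, we obtain $\rho_n(y)>\omega(\lambda_1y)\ge2/e$. ∎

### A.3 Proof of Theorem 3

By (9), $V_l(t,\delta)=a_1x(\delta)\rho_l(\delta)+e^{2\theta\delta}V_l(t,-\delta)$. Substituting in (3) and (4) gives
$$
2\,\overline{\mathrm{VaR}}_l=\frac{a_1x(\delta)}{\zeta_t(\delta)}\,\rho_l(\delta)+\frac{(2p_t-1)(e^{2\theta\delta}-1)}{\zeta_t(\delta)\,\zeta_t(-\delta)}\,V_l(t,-\delta).\tag{15}
$$
The first coefficient is positive, and the second has the sign of $\gamma$. The value $V_l$ is nonnegative and nondecreasing in $l$. Parts (i) and (ii) therefore follow from the corresponding parts of Theorem 2.

The right side of (15) equals $U_l(t,\delta)-U_l(t,-\delta)$ for every $t\in[0,T_1)$ and every $\delta>0$. Set $t=0$, divide by $2\delta$ and let $\delta\downarrow0$:
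$$
\partial_yU_l(0,0)=\tfrac12a_1\rho_l(0)+\gamma V_l(0,0).\tag{16}
$$
By Theorem 2, these derivatives satisfy the same strict inequalities. Expansion (5) transfers them to $\mathrm{VaR}^\pm$ for small $t$. ∎

### A.4 Proof of Theorem 4

(i) Use Lemma 1 with $n=l+1$ and $\mathcal D=\{1,\dots,l\}$. Write $k=k_l$ and $h=h_{l+1}$. Then
$$
E_l(y)=a_{l+1}\mathbf E(y+W_h-k_{l+1})^+.
$$
To the left of $k$, $D_l=E_l$ is nondecreasing. To the right of $k$, $D_l=(E_l-g_l)^+$ is nonincreasing.

The inequality $\Phi(d+w)+\Phi(d-w)\le2\Phi(d^+)$ and the hypothesis give, for $u\ge0$,
$$
E_l(k+u)-E_l(k-u)=a_{l+1}\int_{-u}^u\Phi\!\left(\frac{k-k_{l+1}+w}{\sqrt h}\right)dw\le a_lu.
$$
Hence $D_l(k+u)\le D_l(k-u)$. We claim that $f=D_l$ satisfies
$$
f(m+u)\le f(m-u)\qquad\text{for all }u\ge0.\tag{17}
$$
If $m-u\ge k$, this follows from monotonicity. Otherwise
$$
D_l(m+u)\le D_l(2k-m+u)\le D_l(m-u).
$$

Property (17) is preserved by Gaussian convolution, because $\kappa_h\ge0$ on $(0,\infty)^2$. It is also preserved by taking the minimum with a nonincreasing function. By (8), it therefore holds for $V_{l+1}(t,\cdot)-V_l(t,\cdot)$. Take $u=\delta$.

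(ii) The continuation value $C_1$ of the full schedule is the price of an option with dates $T_2,\dots,T_n$, which again satisfies (A1)–(A3). Applying (16) to this option and using $\theta\ge0$ gives $C_1'(0)\ge a_2/e$.

As a function of $x(y)$, $C_1$ is a supremum of affine functions and hence convex. Since $x'(0)=1$, the function $C_1-(a_2/e)x$ is nondecreasing on $[0,\infty)$. The same holds for $g_1-(a_2/e)x$. It follows that $G_1-(a_2/e)x^+$ is nondecreasing on $\mathbb R$.

Applying $Q_{h_1}$ shows that $V_n-\frac{a_2}{ea_1}V_1$ is nondecreasing in $y$. The claim follows from (4). ∎

### A.5 Proof of Theorem 5

(i) Conditions (A1) and (A2) are clear. Condition (A3) holds because $\log(1-q^{n+1-j})$ is concave in $j$. Write $q=e^{-\lambda^2h/2}$. We claim that for $u<1$,
$$
e^{u-1}-q^n\le\lambda V_n(t,u/\lambda)\le e^{\lambda^2h_1/2}\,e^{u-1}.\tag{18}
$$

The upper bound follows from $a_j\le e^{-\lambda^2(T_j-T_1)/2}$ by the optional stopping argument of Appendix A.2.

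For the lower bound, let $\tau$ be the time that $Y$ takes to reach $1/\lambda$ from $u/\lambda$. Exercise at the first date $T_j\ge t+\tau$, if there is one. Then $(j-1)h\le\tau$, so the conditional expected payoff is
$$
a_j/\lambda\ge(e^{-\lambda^2\tau/2}-q^n)/\lambda.
$$
If there is no such date, then $\tau>nh$, and the zero payoff satisfies the same bound. Since $\mathbf Ee^{-\lambda^2\tau/2}=e^{u-1}$, (18) follows.

The functions $u\mapsto\lambda V_n(t,u/\lambda)$ are convex and converge to $e^{u-1}$ on $(-\infty,1)$. Their derivatives therefore converge locally uniformly. As $\lambda\to0$, this gives $\partial_yV_n(t,y)\to1/e$ uniformly for bounded $y$. Meanwhile $\partial_yV_1(t,y)=a_1\Phi(y/\sqrt{h_1})$ and $a_1\to1$. Integrating both derivatives over $[m-\delta,m+\delta]$ gives the limit.

(ii) Take $a_1=1$ and $\varepsilon\ge a_2>\dots>a_n\ge\varepsilon/2$, and let $T_n\to\infty$. For each $y$,
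$$
C_1(y)\ge(\varepsilon/2)\,\mathbf E(y+W_{T_n-T_1})^+\to\infty.
$$
So the exercise boundary at $T_1$ tends to infinity. The slope of $G_1$ is at most $\varepsilon$ below this boundary and at most one everywhere. Hence
$$
\limsup\ \overline{\mathrm{VaR}}_n/\overline{\mathrm{VaR}}_1\le2\varepsilon.
$$
Taking $n=2$ preserves (A3). Taking equal gaps $h$ and $n\to\infty$ preserves (A2). ∎

## Appendix B: Details of the Swaption Models

In both models, the swap pays the fixed rate $K>0$ annually until $T^*=T_n+1$, and the initial curve is flat at $K$.

### B1. Normal Model

All forward rates equal $K+\sigma Y_s$ with $\theta=0$. Discount factors are frozen at their initial values, which is a common approximation. The payer swap starting at $T_j$ then has discounted value $a_jY_{T_j}$, where
$$
a_j=\sigma\sum_{i=T_j+1}^{T^*}(1+K)^{-i}.
$$
These weights are proportional to those of Theorem 5(i), with $q=1/(1+K)$. On a sloping curve with forward swap rates $S_j(0)$, parallel shifts give the strikes $k_j=\{K-S_j(0)\}/\sigma$ in Theorem 4(i).

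### B2. Rational Lognormal Model

This is the arbitrage-free model of Flesaker and Hughston (1996), and it involves no approximation. With $y_0=0$ and $M_s=e^{2\theta Y_s}$, bond prices are specified under the terminal measure by
$$
\frac{B(s,T)}{B(s,T^*)}=1+\{(1+K)^{T^*-T}-1\}M_s,\qquad s\le T\le T^*.
$$
In units of the terminal bond, a payer swap with $L$ remaining payments is worth
$$
\{(1+K)^L-1\}M-K\sum_{i=0}^{L-1}\left[1+\{(1+K)^i-1\}M\right]=KL\,(M-1).
$$
Thus $k_j=0$ and $a_j$ is proportional to $T^*-T_j$. A payer has $\theta>0$ and a receiver has $\theta<0$.

Setting $T=s=t$ gives $B(t,T^*)=p_t/\zeta_t(Y_t)$ with $p_t=(1+K)^{-(T^*-t)}$. This is (3), up to a constant factor absorbed in the $a_j$.
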